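# A MECHANISM OF IMPLICIT REGULARIZATION SHARED BY SGD, ADAM AND MUON IN LAZY RELU NETWORKS WITH LOW-DIMENSIONAL INPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the squared loss, little is known about which function Adam or Muon selects in a deep network. We study ReLU networks of any fixed depth with inputs on a $d$-dimensional torus. We use the lazy scaling and let the width tend to infinity, with the data and the number of steps fixed.

Call an optimizer *layerwise* if it updates each layer by a width-uniformly Lipschitz function of that layer's past gradients. For $d=1$, we prove that **every layerwise optimizer** changes the network by a function that is linear between neighboring data points, up to an $L^2$ error $\tilde O(R\Delta^2)$. Here $\Delta$ is the data spacing and $R$ is the normalized row-wise weight change. The size of the weight change alone gives no better than $R\Delta$. For rotation-equivariant layerwise optimizers, we prove an analogous estimate in every dimension, with a polyharmonic spline in place of the broken line.

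We then analyze full-batch Adam and Muon with small step size and small damping on quasi-uniform data. For $d=1$, both approach the linear spline through arbitrary bounded labels, and both learn Lipschitz targets with risk $O(n^{-2})$. For $d=2$, Muon approaches the polyharmonic spline.

## 1 INTRODUCTION

An over-parameterized network can fit its training data in many ways. Kubo et al. (2019) observed that trained ReLU networks are nearly straight between samples. *A Mechanism of Implicit Regularization in Deep Learning* (Anonymous) proposed an explanation: along a segment, the input gradient is a random walk. That paper sought a priori estimates that avoid the neural tangent kernel (NTK), and a resulting $O(n^{-2})$ risk bound for SGD in one dimension.

For gradient descent in the lazy regime, kernel theory already describes the trained function. An explanation that avoids kernels matters most for optimizers that are not kernel methods.

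**Question 1.** *Does straight interpolation belong to gradient descent, or to the network?*

There is reason to expect the first answer. Adaptive methods and gradient descent select different interpolants even in linear models (Wilson et al., 2017). For steepest descent with the squared loss, the selected weights need not minimize the associated norm (Gunasekar et al., 2018). Any common bias must therefore come from the architecture.

**Question 2.** *Which property of ReLU could constrain an almost arbitrary update rule?*

We find that the constraint lies in the backpropagated signal. An optimizer observes this signal only at the training inputs. Between them, the signal behaves like a random walk, and the conditional mean of a random walk between two observations is a straight line. A wide layer averages out everything except that conditional mean.

**Question 3.** *Does this mechanism give generalization bounds for Adam and Muon?*

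**Difference from NTK.** We work in the lazy scaling and use the linearization of the network. However, the trained function need not be a kernel predictor. Adam, for example, follows a nonlinear evolution even at infinite width (Yang & Littwin, 2023). Our a priori estimates never solve this evolution, and their constants do not depend on the optimizer.

**Our Contributions.** All results concern fixed depth, periodic inputs, trained hidden matrices, and the infinite-width limit at a fixed number of steps.

- For $d=1$, we bound the deviation from linear interpolation for all layerwise optimizers (Theorem 4). Up to logarithms, the bound gains a full power of the data spacing over what the weight change alone implies.
- For every $d$, we bound the deviation from one depth-independent spline for all equivariant layerwise optimizers. These include SGD, momentum, and damped Muon and Shampoo (Theorem 5).
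- For full-batch Adam ($d=1$) and Muon ($d\le2$) with small step size and damping, we bound the weight change and identify the learned function on quasi-uniform data. For $d=1$ this gives risk $O(n^{-2})$ on Lipschitz targets. Suitably stopped Adam attains this rate up to logarithms on i.i.d. uniform inputs (Theorem 8).

## 2 PRELIMINARIES AND NOTATION

**Notation.** Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the uniform probability measure. Put
$$s=\tfrac{d+1}2,\qquad \langle k\rangle=1+|k|,\qquad |v|_s^2=\sum_{k\in\mathbb Z^d}|k|^{2s}|\hat v(k)|^2 .$$
The norm $\|v\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. For a matrix with $m$ rows $U_i$, let $\|U\|_{\rm row}=\sqrt m\max_i\|U_i\|_2$, so that $\|U\|_F\le\|U\|_{\rm row}$. Constants $c,C$ depend only on $d$ and the depth $L$ unless stated otherwise. The symbol $o_P(1)$ denotes convergence to zero in probability as $m\to\infty$.

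**Network structure.** We embed $x\in\mathbb T^d$ as the unit vector
$$\iota(x)=(\cos x^{(1)},\sin x^{(1)},\dots,\cos x^{(d)},\sin x^{(d)},\sqrt d)/\sqrt{2d}.$$
With $\phi(t)=\sqrt2\max(t,0)$ and $\phi'(0)=0$, define
$$g^0=A\iota(x),\qquad h^l=\phi(g^l),\qquad g^l=\frac{W^lh^{l-1}}{\sqrt m}\ \ (1\le l\le L),\qquad f=\frac{B^\top h^L}{\sqrt m}.$$
All entries are initially independent standard Gaussians. As in (Anonymous), only the $m\times m$ matrices $W^l$ are trained. Backpropagation reads
$$\gamma^L=B,\qquad\delta^l=\phi'(g^l)\odot\gamma^l,\qquad\gamma^{l-1}=\frac{(W^l)^\top\delta^l}{\sqrt m},\qquad\nabla_{W^l}f=\frac{\delta^l(h^{l-1})^\top}m .$$
Below, these vectors are evaluated at initialization. We write $f_t$ for the network after $t$ steps.

**Dataset and loss function.** The inputs $X=\{x_1,\dots,x_n\}$, $n\ge2$, are distinct and have real labels $y_a$. Their *fill distance* is $\Delta=\sup_x\operatorname{dist}(x,X)$. They are *quasi-uniform* if their mutual distances are at least $c_0\Delta$ for a fixed $c_0>0$. In that case $\Delta\asymp n^{-1/d}$.

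Put $\langle v,w\rangle_n=n^{-1}\sum_av(x_a)w(x_a)$. The loss is $\frac12\|f-y\|_n^2$, or its analogue on mini-batches fixed in advance.

Let $\mathcal Iv$ be the function of least $|\cdot|_s$ that agrees with $v$ on $X$. This is the periodic polyharmonic spline (cf. Duchon, 1977). For $d=1$, it is the broken line through the data.

**Optimizers.** Let $G_t^l$ be the loss gradient for $W^l$ at step $t$.

**Definition 2.1.** An optimizer is *layerwise* if
$$W_t^l=W_0^l+\Phi_t^l(G_0^l,\dots,G_{t-1}^l),$$
where $\Phi^l_t(0)=0$ and each $\Phi_t^l$ is Frobenius-Lipschitz on bounded sets, uniformly in $m$. It is *equivariant* if also $\Phi^l_t(OG_0,\dots,OG_{t-1})=O\Phi^l_t(G_0,\dots,G_{t-1})$ for every orthogonal $O$.

Let $M_t$ and $V_t$ be the bias-corrected exponential averages of $G_t$ and $G_t\odot G_t$, with parameters $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. For damping $\varepsilon>0$, Adam (Kingma & Ba, 2015) and damped Muon (cf. Jordan et al., 2024) act on each layer by
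$$W_{t+1}=W_t-\eta\,\frac{M_t}{m\sqrt{V_t}+\varepsilon},\qquad W_{t+1}=W_t-\eta\,M_t(M_t^\top M_t+\varepsilon^2I)^{-1/2}.\tag{1}$$
The first formula is entrywise. It is ordinary Adam with learning rate $\eta/m$ and damping $\varepsilon/m$, which match the size $1/m$ of gradient entries.

Both rules are layerwise. Adam applies a fixed Lipschitz function to the entries of $mG_0,\dots,mG_t$ and divides by $m$. Muon applies an odd Lipschitz function to singular values, which is a Frobenius-Lipschitz operation. SGD, momentum, Muon and damped Shampoo (Gupta et al., 2018) are also equivariant.

**The infinite-width fields.** Set
$$\kappa_0(\cos\theta)=1-\theta/\pi,\qquad\kappa_1(\cos\theta)=\big(\sin\theta+(\pi-\theta)\cos\theta\big)/\pi,$$
$$K^0(x)=\tfrac12+\tfrac1{2d}\sum_i\cos x^{(i)},\qquad K^{l+1}=\kappa_1(K^l),\qquad D^l=\prod_{j=l}^L\kappa_0(K^j),\qquad D^{L+1}=1.$$
Let $\bar g^l$ and $\bar\gamma^l$ be mutually independent centered stationary Gaussian fields with covariances $K^l$ and $D^{l+1}$. Then $\bar h^{l-1}=\phi(\bar g^{l-1})$ and $\bar\delta^l=\phi'(\bar g^l)\bar\gamma^l$ have second-moment kernels $K^l$ and $D^l$.

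The next three lemmas are versions of standard facts. Their proofs are in Appendix A.1.

**Lemma 1 (Spectra).** *For $1\le l\le L$, all Fourier coefficients of $D^l$ and $K^l$ are positive. There are $c_l,c_l'>0$ with*
$$\hat D^l(k)=c_l|k|^{-2s}\big(1+O(|k|^{-2})\big),\qquad\hat K^l(k)=c_l'|k|^{-2s-2}\big(1+O(|k|^{-2})\big).$$
*The statements about $K^l$ also hold for $l=L+1$.*

**Lemma 2 (Wide limit).**

*(a) On any finite set of inputs, the network can be coupled with vectors $(\tilde h^l,\tilde\gamma^l,\tilde\delta^l)_l$ whose coordinates are i.i.d. copies of $(\bar h^l,\bar\gamma^l,\bar\delta^l)_l$. These vectors differ from $h^l,\gamma^l,\delta^l$ by $o_P(\sqrt m)$. On that set, $f_0$ converges in law to a centered Gaussian field with covariance $K^{L+1}$.*

*(b) With probability tending to one, $\|\nabla f(W_0+U,x)\|_F\le C$ for all $x$ and all $\|U\|_F\le\sqrt m$. For fixed $x$, uniformly over $U$ in any fixed Frobenius ball,*
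$$\nabla f(W_0+U,x)=\nabla f_0(x)+o_P(1),\qquad f(W_0+U,x)=f_0(x)+\langle\nabla f_0(x),U\rangle+o_P(1).$$

**Lemma 3 (Sampling).** *For $v\in H^s(\mathbb T^d)$,*
$$\|v\|_2\le C\Delta^s|v|_s+C(n\Delta^d)^{1/2}\|v\|_n .$$
*If $X$ is quasi-uniform, every $b\in\mathbb R^n$ has an interpolant of $H^s$ norm at most $C\Delta^{-s}\|b\|_n$, and $\|\mathcal Ib\|_2\le C\|b\|_n$. These last constants also depend on $c_0$.*

## 3 RANDOM WALK ANALYSIS

Fix the data, the optimizer and the number of steps $T$. Write
$$u=f_T-f_0,\qquad U^l=W_T^l-W_0^l .$$

**Theorem 4 (A priori estimate for layerwise optimizers).** *Let $d=1$ and*
$$R=\sum_l\inf_{U'}\big(\|U'\|_{\rm row}+\Delta^{-2}\|U^l-U'\|_F\big)\le\sum_l\|U^l\|_{\rm row}.$$
*For every layerwise optimizer,*
$$\|u-\mathcal Iu\|_2\le C\,R\,\Delta^2\log^3(2+1/\Delta)+o_P(1).$$

**Theorem 5 (A priori estimate in every dimension).** *For every $d$ and every equivariant layerwise optimizer,*
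$$\|u-\mathcal Iu\|_2\le C\Delta^{s+1}\sum_l\min\Big\{\|U^l\|_F,\ n^{\frac12-\frac1{4d}}\|U^l\|_{\rm op}\Big\}+o_P(1).$$

The hypothesis on the optimizer is needed. For quasi-uniform data with $d=1$, there are weight changes with $R=O(n)$ for which $\|u-\mathcal Iu\|_2\ge c$ (Appendix A.5). At the same value of $R$, Theorem 4 gives $O(n^{-1}\log^3n)$.

### 3.1 Intuition Behind Implicit Regularization

The following lemma is the main step toward Theorem 4.

**Lemma 6 (The backpropagated signal is conditionally straight).** *Let $d=1$ and $1\le l\le L$. For every finite $X$, and every $x$ in a gap of $X$ of length $2r$,*
$$\mathbb E\,\Big|\,\mathbb E\big[\bar\delta^l(x)\mid\bar\delta^l(X)\big]-\mathcal I\bar\delta^l(x)\Big|\le Cr^2\log^3(2+1/r).$$

For an integrable process on the line with stationary independent increments, the corresponding error is zero. This is the *harness* property (Hammersley, 1967; Mansuy & Yor, 2005). The process $\bar\delta^l$ is discontinuous and has dependent increments, but it has this property almost to second order. There are two reasons.

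**Step 1.** The derivative of ReLU reveals that a breakpoint lies in a gap, but hardly reveals where. Signs at other inputs can carry information about its position when a second breakpoint is nearby. Each dyadic scale of distances contributes only $\tilde O(r^2)$ in this way.

**Step 2.** For $l<L$, the factor $\bar\gamma^l$ accumulates the jumps from all higher layers and is locally Brownian. Its conditional mean is therefore nearly linear between observations.

The full proof is in Appendix A.2. We also need a reduction to the limiting fields, proved in Appendix A.3. Fix a layer and abbreviate $\delta=\delta^l$, $h=h^{l-1}$, $U=U^l$, $D=D^l$ and $K=K^l$. Put
$$F_m(x,y)=\delta(x)^\top Uh(y)/m .$$

**Lemma 7 (Reduction).** *Consider a layerwise optimizer and a finite set $Z\supset X$ with fill distance $\Delta_Z$.*

*(a) The norm $\|U\|_F$ is bounded in probability, and $u(x)=\sum_lF^l_m(x,x)+o_P(1)$. Moreover, $\|U-\tilde U(\mathbf c)\|_F=o_P(1)$ for a random array $\mathbf c\in\mathbb R^{T\times n}$ that is bounded in probability, where*
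$$\tilde U(\mathbf c)=\Phi_T\Big(\Big(\tfrac1m\sum_a\mathbf c_{t,a}\tilde\delta(x_a)\tilde h(x_a)^\top\Big)_{t<T}\Big).$$

*(b) There is a function $F$ with Fourier coefficients*
$$\hat F(k,j)=\big(\hat D(k)\hat K(j)\big)^{1/2}\,\mathsf U_{kj}$$
*such that $|F-F_m|\le C\|U\|_F\Delta_Z^{1/2}+o_P(1)$ at each point. With probability tending to one, $\|\mathsf U\|_F\le2\|U\|_F$ and $\|\mathsf U\|_{\rm op}\le2\|U\|_{\rm op}$.*

*(c) If the optimizer is equivariant, we may also require $\operatorname{rank}\mathsf U\le n$ and $F(x,y)=\sum_aD(x-x_a)b_a(y)$ for some functions $b_a$.*

All pointwise errors here and below are bounded, uniformly in the input, by a random variable that is bounded in probability. Fubini's theorem and bounded convergence therefore turn them into $L^2$ errors. Since $\Delta_Z$ can be arbitrarily small, we may replace $F_m$ by $F$ in the estimates that follow.

### 3.2 Proof of Theorem 4

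We treat one layer. Let $x=(1-t)x_-+tx_+$ lie in the gap $[x_-,x_+]$, and put
$$F_m^\circ(x)=(1-t)F_m(x_-,x)+tF_m(x_+,x)=(\mathcal I\delta)(x)^\top Uh(x)/m .$$

*Comparing $F_m(x,x)$ with $F_m^\circ(x)$.* Use the coupling on $X\cup\{x\}$, and let
$$\xi_i=\tilde\delta_i(x)-\mathbb E[\tilde\delta_i(x)\mid\tilde\delta_i(X)].$$
Condition on $\tilde\delta(X)$ and $\tilde h$. For deterministic $\mathbf c$, this fixes $\tilde U(\mathbf c)$, while the $\xi_i$ remain independent and centered. Their conditional variances $\sigma_i^2$ are i.i.d. and integrable, so $\max_i\sigma_i^2=o_P(m)$. The conditional variance of $\xi^\top\tilde U(\mathbf c)\tilde h(x)/m$ is therefore at most
$$\max_i\sigma_i^2\,\|\tilde U(\mathbf c)\|_F^2\,\|\tilde h(x)\|_2^2/m^2=o_P(1).$$
On bounded sets, this bilinear form is Lipschitz in $\mathbf c$ with a constant that is bounded in probability. A finite net makes the convergence uniform on such sets. It thus applies to the random array of Lemma 7, and
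$$F_m(x,x)-F^\circ_m(x)=e^\top U\tilde h(x)/m+o_P(1),\qquad e_i=\mathbb E[\tilde\delta_i(x)\mid\tilde\delta_i(X)]-\mathcal I\tilde\delta_i(x).$$
For every $U'$,
$$\frac{|e^\top U\tilde h(x)|}m\le\frac{\|\tilde h(x)\|_2}{\sqrt m}\Big(\frac{\|e\|_1}m\|U'\|_{\rm row}+\frac{\|e\|_2}{\sqrt m}\|U-U'\|_F\Big).$$
By Lemma 6 and the law of large numbers, the left side is at most $CR\Delta^2\log^3(2+1/\Delta)$ with probability tending to one.

*Comparing $F_m^\circ$ with the broken line.* Replace $F_m$ by $F$, and set $F_\pm=F(x_\pm,\cdot)$. The difference between $F^\circ(x)$ and the linear interpolant of the values $F(x_a,x_a)$ is exactly
$$(1-t)(F_--\mathcal IF_-)(x)+t(F_+-\mathcal IF_+)(x)-t(1-t)\iint_{[x_-,x_+]^2}\partial_1\partial_2F .$$
Apply Cauchy–Schwarz on each gap and sum over the gaps. The squared $L^2$ norm of this difference is at most
$$C\Delta^4\Big(\int\sup_x|\partial_2^2F|^2\,dy+\int\sup_y|\partial_1\partial_2F|^2\,dx\Big)\le C\Delta^4\sum_{k,j}\langle k\rangle^2\langle j\rangle^4|\hat F(k,j)|^2 .$$
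Here we used $H^1(\mathbb T)\subset L^\infty$. By Lemma 1, the right side is at most $C\Delta^4\|\mathsf U\|_F^2\le C\Delta^4R^2$. Summing over layers finishes the proof. ∎

### 3.3 Proof of Theorem 5

Take $F$ from Lemma 7(c). Put $v(x)=F(x,x)$, $N=1/\Delta$ and $\omega=\min(\langle k\rangle,\langle j\rangle)$. We have
$$\sum_{k+j=q}\omega^{1/2}\langle k\rangle^{-2s}\langle j\rangle^{-2s}\le C\langle q\rangle^{-2s},\tag{2}$$
because the larger of $\langle k\rangle,\langle j\rangle$ is at least $\langle q\rangle/2$, and $\sum_j\langle j\rangle^{1/2-2s}<\infty$. In particular, Cauchy–Schwarz gives $v\in H^s$.

Let $e=v-\mathcal Iv$, which vanishes on $X$. For each $j$, the form of $F$ gives
$$\sum_k\frac{\hat F(k,j)}{\hat D(k)}\,\overline{\hat e(k+j)}=\sum_a\hat b_a(j)\exp(ij\cdot x_a)\,e(x_a)=0 .$$
By minimality, $\mathcal Iv$ is orthogonal to $e$ in the inner product of $|\cdot|_s$. Subtracting the vanishing sums with $|j|\le N$, we obtain
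$$|e|_s^2=\sum_{k,j}\mathfrak m(k,j)\hat F(k,j)\overline{\hat e(k+j)},\qquad\mathfrak m(k,j)=|k+j|^{2s}-\mathbf 1_{\{|j|\le N\}}\frac{c_l}{\hat D(k)} .$$
Cauchy–Schwarz yields
$$|e|_s^2\le Q\Big(\sum_q\mathfrak w(q)|\hat e(q)|^2\Big)^{1/2},\tag{3}$$
where
$$Q^2=\sum_{k,j}\omega^{-1/2}|\mathsf U_{kj}|^2,\qquad\mathfrak w(q)=\sum_{k+j=q}\omega^{1/2}\mathfrak m(k,j)^2\hat D(k)\hat K(j).$$

For $|j|\le N$, Lemma 1 and the mean value theorem give $|\mathfrak m|\le C\langle j\rangle(\langle q\rangle^{2s-1}+\langle k\rangle^{2s-1})$. These terms contribute to $\mathfrak w(q)$ at most
$$C\sum_{|j|\le N}\omega^{1/2}\langle j\rangle^{-2s}\big(\langle q\rangle^{4s-2}\langle k\rangle^{-2s}+\langle k\rangle^{2s-2}\big)\le C(\langle q\rangle+N)^{2s-2}.$$
By (2), the terms with $|j|>N$ contribute at most $CN^{-2}\langle q\rangle^{2s}$. Hence $\mathfrak w(q)\le C\Delta^2(\langle q\rangle+N)^{2s}$.

Lemma 3 gives $\|e\|_2\le C\Delta^s|e|_s$, so (3) becomes $|e|_s^2\le CQ\Delta|e|_s$. It follows that
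$$\|e\|_2\le C\Delta^{s+1}Q .$$

It remains to bound $Q$. Clearly $Q\le\|\mathsf U\|_F$. The entries with $\omega\le2^i$ lie in $O(2^{id})$ rows and columns, and $\mathsf U$ has rank at most $n$. Therefore
$$Q^2\le C\sum_{i\ge0}2^{-i/2}\min(2^{id},n)\,\|\mathsf U\|_{\rm op}^2\le Cn^{1-\frac1{2d}}\|\mathsf U\|_{\rm op}^2 .$$
Summing over layers finishes the proof. ∎

## 4 GENERALIZATION

**Setting.** Run (1) with full batches for $T=\lfloor\tau/\eta\rfloor$ steps, and fix $p\in(0,1)$. Constants may now also depend on $p$, $c_0$ and $\|f^*\|_{\rm Lip}$, but not on $n$ or $\tau$.

**Theorem 8.** *Each bound below holds with probability at least $1-p$ over the initialization, provided $\varepsilon$ is small enough, then $\eta$ is small enough, and then $m$ is large enough. These thresholds may depend on the data, $\tau$, $p$, $\beta_1$ and $\beta_2$.*

*(a) Let $X$ be quasi-uniform, $|y_a|\le1$, and $\tau\ge Cn^{5/4}$. Then*
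$$\|f_T-\mathcal Iy\|_2\le\begin{cases}Cn^{-3/4}\log^3n&\text{for Adam and Muon, if }d=1,\\ Cn^{-1/8}&\text{for Muon, if }d=2.\end{cases}$$

*(b) Let $d=1$, $X$ be quasi-uniform, $y_a=f^*(x_a)$ with $f^*$ Lipschitz, and $\tau\ge Cn^{5/4}$. For Adam and Muon,*
$$\|f_T-f^*\|_2^2\le Cn^{-2}.$$

*(c) Let $d=1$ and $y_a=f^*(x_a)$ with $f^*$ Lipschitz. For Adam, any $X$ and any $\tau>0$,*
$$\|f_T-f^*\|_2\le C\big(\Delta+\sqrt{n\Delta}/\tau+\tau\Delta^2\log^3(2+1/\Delta)\big).$$

For i.i.d. uniform inputs, $\Delta=O(\log n/n)$ with high probability. Part (c) with $\tau=n/\log^2n$ then gives risk $O(n^{-2}\log^6n)$.

Part (a) also determines the cost of fitting noise. Let $d=1$, and let the labels in (a) be a Lipschitz target plus i.i.d. centered noise of variance $\sigma^2$. Since $\int_0^1(t^2+(1-t)^2)\,dt=2/3$, the excess risk of both optimizers tends to $\frac23\sigma^2$ as $n\to\infty$.

**Proof sketch of generalization.** We use the decomposition
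$$f_T-\mathcal Iy=(f_0-\mathcal If_0)+(u-\mathcal Iu)+\mathcal I(f_T-y).\tag{4}$$
The first term is $O(\Delta)$, and the last is controlled by the training error. For small steps, both optimizers follow smoothed steepest-descent flows. We show that Adam fits bounded labels with $R=O(n^{5/4})$ and Lipschitz labels with $R=O(n^{3/4})$. An error of order $R\Delta$ would then be too large for either conclusion. The additional factor $\Delta$ in Theorems 4 and 5 controls the middle term. The full proof is in Appendix A.4.

## 5 RELATED WORK

The random walk description of input gradients appears in Balduzzi et al. (2017), Kubo et al. (2019) and (Anonymous). At fixed output dimension, the straightness estimate in the last paper is of first order in the gap length. We adopt its goal of a priori estimates in terms of row-wise weight change, but use none of its theorems.

For gradient descent on shallow networks, spline descriptions were obtained by Williams et al. (2019) and Jin & Montúfar (2023). The closest result to Theorem 8(a) is due to Lai et al. (2023). They prove nearly linear interpolation for wide two-layer networks trained by gradient flow on equally spaced data. These analyses use the specific dynamics of gradient descent.

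For classification losses, Adam and Muon are known to have margin biases in different norms (Zhang et al., 2024; Gronich & Vardi, 2026). For regression, Nonnenmacher et al. (2020) show that adaptive training can change the minimizer selected by a wide network. Yang & Littwin (2023) derive the infinite-width dynamics of entrywise optimizers. We know of no earlier spline characterization for Adam or Muon in deep networks, or for a class as broad as Definition 2.1.

Our auxiliary arguments adapt known methods. These are spectral asymptotics from kernel singularities (Bietti & Bach, 2021), Gaussian conditioning (Yang, 2020), stability of activation patterns (Allen-Zhu et al., 2019), sampling inequalities (Narcowich et al., 2005), and the small-step limit of Adam (see Cattaneo et al., 2023).

## 6 CONCLUSION

In lazy ReLU networks with one-dimensional input, an a priori straightness estimate holds for every layerwise optimizer. It follows from how little the backpropagated signal at the data reveals about the signal between them. For equivariant optimizers, a spline estimate holds in every dimension. These estimates identify the functions learned by small-step Adam and Muon in the cases of Theorem 8.

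We give no explicit width requirement and do not treat feature learning. We also do not identify the function learned by Adam for $d\ge2$ or by Muon for $d\ge3$.

## REFERENCES

Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

Anonymous. A mechanism of implicit regularization in deep learning. Manuscript under double-blind review.

D. Balduzzi et al. The shattered gradients problem: If resnets are the answer, then what is the question? *ICML*, 2017.

A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

M. Cattaneo, J. Klusowski, B. Shigida. On the implicit bias of Adam. arXiv:2309.00079, 2023.

J. Duchon. Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In *Constructive Theory of Functions of Several Variables*, 1977.

E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.

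S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

J. M. Hammersley. Harnesses. *Fifth Berkeley Symposium*, 1967.

H. Jin, G. Montúfar. Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks. *JMLR*, 2023.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

M. Kubo, R. Banno, H. Manabe, M. Minoji. Implicit regularization in over-parameterized neural networks. arXiv:1903.01997, 2019.

J. Lai, M. Xu, R. Chen, Q. Lin. Generalization ability of wide neural networks on $\mathbb R$. arXiv:2302.05933, 2023.

R. Mansuy, M. Yor. Harnesses, Lévy bridges and Monsieur Jourdain. *Stochastic Process. Appl.*, 2005.

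F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.

M. Nonnenmacher, D. Reeb, I. Steinwart. Which minimizer does my neural network converge to? arXiv:2011.02408, 2020.

F. Williams et al. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019.

A. Wilson et al. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.

G. Yang. Tensor Programs II: Neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

G. Yang, E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.

C. Zhang, D. Zou, Y. Cao. The implicit bias of Adam on separable data. *NeurIPS*, 2024.

## A PROOFS

### A.1 Proofs of Lemmas 1–3

**Lemma 1.** Both $\kappa_0$ and $\kappa_1$ are non-polynomial power series with nonnegative coefficients and positive constant and linear terms. Hence $K^l$ and $D^l$ are non-polynomial power series in $K^0$ with nonnegative coefficients. The Fourier coefficients of $(K^0)^i$ are nonnegative, and the one at $k$ is positive once $i\ge\|k\|_1$. This proves positivity.

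Away from zero, $K^0\in[0,1)$ and all the kernels are smooth. Near zero, put $\theta_l=\arccos K^l$. Then $\theta_{l+1}=\theta_l-\theta_l^2/(3\pi)+\cdots$ is a convergent power series. Consequently
$$D^l=1-\frac{L-l+1}\pi\theta_0+\cdots,\qquad K^l=1-\frac{\theta_0^2}2+\frac{l\,\theta_0^3}{3\pi}+\cdots.$$
The function $\theta_0^2=|x|^2/(2d)+O(|x|^4)$ is analytic and even, so even powers of $\theta_0$ are smooth. An odd power $\theta_0^i$ expands as $(|x|/\sqrt{2d})^i$ plus homogeneous terms of degrees $i+2,i+4,\dots$, with an arbitrarily smooth remainder.

A localized homogeneous function of degree $i$, smooth away from zero, has Fourier coefficients $O(|k|^{-d-i})$. For $-|x|$ and $|x|^3$, these coefficients are positive multiples of $|k|^{-d-1}$ and $|k|^{-d-3}$, up to rapidly decaying errors. The asymptotics follow. ∎

**Lemma 2.** With probability tending to one, $A$, $B$ and all $W_0^l$ have operator norm at most $3\sqrt m$.

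(a) Let $Z$ be the finite set. Take $\tilde g^0=g^0$. Given the lower layers, we can write $g^l(Z)=\Xi\Sigma^{1/2}$, where $\Xi$ is an independent standard Gaussian matrix and $\Sigma$ is the Gram matrix of $h^{l-1}(Z)/\sqrt m$. Put $\tilde g^l(Z)=\Xi K^l(Z,Z)^{1/2}$. Induction and the law of large numbers give $\Sigma\to K^l(Z,Z)$. This proves the forward claims, including the one about $f_0$.

Let $P$ project onto the span of $h^{l-1}(Z)$. Gaussian conditioning gives $W^l=W^lP+\tilde W^l(I-P)$. Here the $\tilde W^l$ are standard Gaussian matrices, independent of each other, of $B$, and of the forward pass. Thus
$$\gamma^{l-1}=(\tilde W^l)^\top\delta^l/\sqrt m+P(W^l-\tilde W^l)^\top\delta^l/\sqrt m .$$
The last term is $B$ multiplied by an independent matrix of rank at most $|Z|$ and bounded norm. It is therefore $O_P(1)$. The first term has conditionally i.i.d. Gaussian rows, and we couple it as in the forward pass. Finally, $g^l$ and $\tilde g^l$ differ in sign at $o_P(m)$ coordinates. Any $o_P(m)$ coordinates of a standard Gaussian vector have total norm $o_P(\sqrt m)$. Downward induction completes the coupling.

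(b) The gradient bound follows from the operator norm bounds. If $\|U\|_F$ is bounded, each $g^l(x)$ changes by a vector of bounded norm. A sign can change only where $|g_i^l|\le m^{-1/4}$, or where the coordinate changes by more than $m^{-1/4}$. There are $o_P(m)$ such coordinates, uniformly in $U$. By (a) and downward induction, each $\delta^l$ changes by $o_P(\sqrt m)$. This proves gradient stability. Integrating along $W_0+tU$, where $f$ is piecewise polynomial in $t$, proves the linearization. ∎

**Lemma 3.** Tile the torus by equal cubes $E$ of side comparable to $\Delta$, each containing a data point $x_E$. Put
$$\|v\|_\square^2=\sum_E|E|\sup_E|v|^2,\qquad[v]^2=\sum_E|E|\,v(x_E)^2\le Cn\Delta^d\|v\|_n^2 .$$
For a trigonometric polynomial of degree $N$, the Plancherel–Pólya inequality states that $\|v\|_\square\le C(1+N\Delta)^{d/2}\|v\|_2$.

Split $v=v_{\rm lo}+v_{\rm hi}$ at frequency $c/\Delta$. For small $c$,
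$$\|v_{\rm lo}\|_2\le[v_{\rm lo}]+C\Delta\|\nabla v_{\rm lo}\|_\square\le[v]+\|v_{\rm hi}\|_\square+\tfrac12\|v_{\rm lo}\|_2 .$$
Since $s>d/2$, summation over dyadic frequency blocks gives $\|v_{\rm hi}\|_\square\le C\Delta^s|v|_s$. This proves the first claim.

For quasi-uniform $X$, interpolate $b$ by disjoint smooth bumps of radius $c\Delta$. For integers $i\ge0$, scaling bounds the $H^i$ norm by $C\Delta^{-i}\|b\|_n$. Hölder's inequality extends this to $i=s$. Thus $|\mathcal Ib|_s\le C\Delta^{-s}\|b\|_n$, and the first claim bounds $\|\mathcal Ib\|_2$. ∎

### A.2 Proof of Lemma 6

We may assume that the gap is $[-r,r]$ and that $r\le1/10$, since the left side is at most $2$. Write $g=\bar g^l$, $\gamma=\bar\gamma^l$ and $\chi=\mathbf 1_{\{g>0\}}$. In this proof, $\|\cdot\|$ is the $L^2$ norm of a random variable.

By Lemma 1, $g$ has $C^1$ paths and $\|g'(y)-g'(z)\|^2\le C|y-z|$. The pair $(g(y),g'(y))$ has a bounded density. Put $\lambda=C_0\sqrt{\log(1/r)}$, with $C_0$ large. Apply Dudley's bound and Gaussian concentration at dyadic scales. With probability at least $1-r^{12}$,
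$$\sup_{|y|\le w}|g'(y)-g'(0)|\le\lambda\sqrt w\quad\text{for all }w\ge r.\tag{5}$$
Let $\mathcal A_w$ be the event that $g$ has a zero in $[-r,r]$ and $g'$ has a zero in $[-w,w]$. Together with (5), this event forces $|g'(0)|\le\lambda\sqrt w$ and $|g(0)|\le2r\lambda\sqrt w$. Hence
$$\mathbb P(\mathcal A_w)\le C\lambda^2rw\qquad(w\ge r).\tag{6}$$

**Conditioning outside a window.** For $2r\le w\le1$, let $\mathcal F_w$ be generated by $\{g(z):w\le|z|\le\pi\}$. Let $\mu(y)$ and $\sigma^2(y)$ be the conditional mean and variance of $g(y)$. We claim that, for $|y|\le w/2$,
$$\sigma^2\asymp w^3,\quad|(\sigma^2)'|\le Cw^2,\quad|(\sigma^2)''|\le Cw,\quad\|g'-\mu'\|\le Cw^{1/2},\quad\|\mu''\|\le Cw^{-1/2}.\tag{7}$$

The tangent line $\ell$ of $g$ at $w$ is $\mathcal F_w$-measurable. On $[-w,w]$ we have $\|g-\ell\|\le Cw^{3/2}$ and $\|g'-\ell'\|\le Cw^{1/2}$. By orthogonal projection, the same bounds hold for $g-\mu$ and $\mu-\ell$. This proves the upper bounds on $\sigma^2$, $(\sigma^2)'$ and $g'-\mu'$.

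For the lower bound, take a bump $\vartheta$ supported in $(-w,w)$, equal to one on $[-w/2,w/2]$, with $H^2$ norm at most $Cw^{-3/2}$. By Lemma 1, the Gaussian span of $g$ contains a variable $\xi$ with $\mathbb E[\xi g(z)]=\vartheta(z)$ and $\|\xi\|\le Cw^{-3/2}$. It is independent of $\mathcal F_w$, so
$$1=\mathbb E[\xi(g(y)-\mu(y))]\le Cw^{-3/2}\sigma(y).$$

We turn to the second derivatives. By Lemma 1, $K''''$ is a multiple of the Dirac mass at zero plus a function whose Fourier coefficients are $O(\hat K(k)^{1/2})$. Let $\zeta$ lie in the closed span of the variables generating $\mathcal F_w$, and put
$$v_\zeta(y)=\mathbb E[\zeta g(y)]=\mathbb E[\zeta\mu(y)].$$
Parseval's identity gives $\|v_\zeta''''\|_{L^2(-w,w)}\le C\|\zeta\|$, first for finite combinations and then by closure. On $(-w,w)$ we use the rescaled Sobolev inequality
$$\sup|v''|+w\sup|v'''|\le C\big(w^{-2}\sup|v|+w^{3/2}\|v''''\|_{L^2}\big).\tag{8}$$
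Apply it to $v_\zeta-\mathbb E[\zeta\ell]$ and take the supremum over $\|\zeta\|=1$. This shows that $\mu''$ exists, is Lipschitz in mean square, and satisfies (7). In particular, $\mu$ has $C^2$ paths inside the window.

Finally, fix $z$ and put
$$v(y)=v_{\mu(z)}(y)-1-\tfrac12K''(0)(y-z)^2.$$
The conditional covariance $K(y-z)-v_{\mu(z)}(y)$ is $O(w^3)$, and so is the Taylor remainder of $K$. Thus $|v|\le Cw^3$, and (8) gives $|v''|\le Cw$. Differentiating $\sigma^2=1-\|\mu\|^2$ yields
$$(\sigma^2)''(z)=2\|g'(z)-\mu'(z)\|^2-2v''(z).$$
This completes the proof of (7).

**Step 1: the gate.** Let $Y=\chi(x)-\mathcal I\chi(x)$, and let $\Psi\in[-1,1]$ be any function of $\chi(X)$. We show that $|\mathbb E[\Psi Y]|\le Cr^2\lambda^6$.

Define $\Psi_w$ by changing the arguments of $\Psi$. Assign the value $\chi(w)$ to all data points in $[r,w)$, and the value $\chi(-w)$ to all those in $(-w,-r]$. Then $\Psi_w$ is $\mathcal F_w$-measurable and $\Psi_r=\Psi$. Moreover, $\Psi_w=\Psi_{2w}$ outside the event $\mathcal Z_w$ that $g$ has a zero with $w\le|z|\le2w$.

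Choose $w_*=2^ir\in(1/2,1]$ and telescope:
$$\Psi=(\Psi_r-\Psi_{2r})+\sum_{w=2r,4r,\dots,w_*/2}(\Psi_w-\Psi_{2w})+\Psi_{w_*}.\tag{9}$$
If $(\Psi_r-\Psi_{2r})Y\ne0$, then almost surely $g$ has one zero inside the gap and another in $[-2r,2r]$. By Rolle's theorem and (6), this term contributes at most $C\lambda^2r^2$.

For $w\ge2r$, put $P_w(y)=\mathbb P(g(y)>0\mid\mathcal F_w)$. This is the standard normal distribution function evaluated at $\nu=\mu/\sigma$. Hence
$$|\mathbb E[Y\mid\mathcal F_w]|=|P_w(x)-\mathcal IP_w(x)|\le r\int_{-r}^r|P_w''(y)|\,dy .\tag{10}$$
Differentiating twice and using (7) gives
$$|P_w''|\le Cw^{-2}\big(1+\mu'^2/w+\sqrt w\,|\mu''|\big)e^{-\nu^2/4}.\tag{11}$$
The factor in front of the exponential has $L^2$ norm at most $Cw^{-3}$. In particular, the last term of (9) contributes at most $Cr^2$.

For the middle terms, we claim that
$$\mathbb E\big[\mathbf 1_{\mathcal Z_w}|P_w''(y)|\big]\le C\lambda^4\qquad(|y|\le r).\tag{12}$$
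Outside an event of probability $Cr^{12}$, we have (5) and, at the point $y$,
$$|g-\mu|\le\lambda w^{3/2},\qquad|g'-\mu'|\le\lambda\sqrt w,\qquad\sqrt w\,|\mu''|\le\lambda .$$
By Cauchy–Schwarz, the exceptional event contributes $O(1)$ to (12). The event $|\nu|>\lambda$ also contributes $O(1)$, because $e^{-\lambda^2/4}\le r^3$.

On the rest of $\mathcal Z_w$, we have $|g(y)|\le C\lambda w^{3/2}$. There is also a zero in $[-2w,2w]$ at distance at least $w/2$ from $y$. The mean value theorem and (5) give $|g'(y)|\le C\lambda\sqrt w$. These restrictions on $(g(y),g'(y))$ have probability at most $C\lambda^2w^2$. On this event, (11) is at most $C\lambda^2w^{-2}$. This proves (12).

There are $O(\lambda^2)$ scales in (9), so (10) and (12) give $|\mathbb E[\Psi Y]|\le Cr^2\lambda^6$. Put $\chi^*(x)=\mathbb E[\chi(x)\mid\chi(X)]$ and choose $\Psi=\operatorname{sign}(\chi^*(x)-\mathcal I\chi(x))$. We obtain
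$$\mathbb E|\chi^*(x)-\mathcal I\chi(x)|\le Cr^2\log^3(1/r).\tag{13}$$

**Step 2: the Gaussian factor.** Recall that $\bar\delta^l=\sqrt2\chi\gamma$. Observing $\bar\delta^l(X)$ is almost surely equivalent to observing $S=\{x_a:\chi(x_a)=1\}$ and $\gamma(S)$. For a fixed set $S$, let $\gamma_S(x)=\mathbb E[\gamma(x)\mid\gamma(S)]$. Since $g$ and $\gamma$ are independent, the difference in the lemma is $\sqrt2$ times
$$(\chi^*-\mathcal I\chi)(x)\,\gamma_S(x)+\sum_\pm\frac{r\pm x}{2r}\,\chi(\pm r)\big(\gamma_S(x)-\gamma(\pm r)\big).\tag{14}$$
Given $g$, we have $\|\gamma_S(x)\|\le1$, so (13) controls the first term. For $l=L$, the field $\gamma$ is constant and the sum vanishes.

Let $l<L$. By Lemma 1, $(D^{l+1})''$ is a multiple of a Dirac mass plus a function with Fourier coefficients $O(\hat D^{l+1}(k))$. Test against $\zeta\in\operatorname{span}\gamma(S)$ as above, and apply Cauchy–Schwarz to the Fourier series. This gives $\|\gamma_S''\|\le C$ away from $S$, uniformly in $S$. There are now three cases, in which norms are conditional on $g$.

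- If neither endpoint is in $S$, the sum in (14) vanishes.
- If both are in $S$, it equals $\gamma_S(x)-\mathcal I\gamma_S(x)$, which has norm $O(r^2)$.
- Suppose only one endpoint is in $S$, say $-r$. Let $w\in(2r,2\pi]$ be the distance from $-r$ to the next point of $S$ on its right, taken periodically. The increment of $\gamma_S$ over this interval has norm $O(\sqrt w)$. Hence $\|\gamma_S'\|\le Cw^{-1/2}$ there, and the sum has norm $O(rw^{-1/2})$. The signs of $g$ force the event $\mathcal A_w$.

By (6), the last case contributes at most
$$C\sum_{w\text{ dyadic},\ r\le w\le4\pi}rw^{-1/2}\cdot\lambda^2rw\le C\lambda^2r^2 .$$
Together with (13), this proves the lemma. ∎

### A.3 Proof of Lemma 7

(a) We have $G_t=\sum_a\mathbf c_{t,a}\nabla f_t(x_a)$, where $\mathbf c_{t,a}$ is a batch-weighted residual. The values $f_0(X)$ are bounded in probability. By Lemma 2(b), Definition 2.1 and induction on $t$, so are the coefficients and the weight changes. Lemma 2 now lets us replace each gradient first by its initial value, and then by $\tilde\delta\tilde h^\top/m$, at cost $o_P(1)$. The Lipschitz property of $\Phi_T$ and the linearization prove (a).

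(b) Regard $\bar\delta(x)$ and $\bar h(x)$ as vectors in the $L^2$ space of their probability space. By Lemma 1, both families are linearly independent on $Z$. Let $J$ map $\bar\delta(z)$ to $\delta(z)/\sqrt m$ for $z\in Z$, and let it vanish on the orthogonal complement of their span. Define $J'$ in the same way for $h$. The Gram matrices converge, so $J^*J$ and $J'^*J'$ converge to the projections onto these spans.

Set
$$F(x,y)=\langle\bar\delta(x),J^*UJ'\bar h(y)\rangle .$$
Then $F=F_m$ on $Z\times Z$. Moving an argument to its nearest point of $Z$ changes $\bar\delta$ or $\bar h$ by $O(\Delta_Z^{1/2})$. By Lemma 2(a), the same holds for $\delta/\sqrt m$ and $h/\sqrt m$, up to $o_P(1)$. This gives the approximation.

By stationarity, the Fourier coefficients of $\bar\delta$ are orthogonal vectors with squared norms $\hat D(k)$. Those of $\bar h$ are orthogonal with squared norms $\hat K(j)$. Take $\mathsf U$ to be the matrix of $J^*UJ'$ in the resulting orthonormal systems.

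(c) Equivariance under the reflection that fixes the column span of the gradients shows that $\Phi_T$ has its columns in that span. Apply this to the gradients formed with the initial features. Up to $o_P(1)$ in Frobenius norm, the columns of $U$ then lie in $\operatorname{span}\delta(X)$. Since $J^*J$ converges to a projection, composing $J^*UJ'$ with the projection onto $\operatorname{span}\bar\delta(X)$ changes it by $o_P(1)$. The projected operator has the required rank and form, and its norms are no larger. ∎

### A.4 Proof of the Generalization Theorem

For $b\in\mathbb R^n$, write $G[b]=n^{-1}\sum_ab_a\nabla f_0(x_a)$. We use the following norms and their duals:
$$\text{Adam:}\quad\|U\|=m\max_{l,i,j}|U^l_{ij}|,\qquad\|G\|_*=\tfrac1m\sum_{l,i,j}|G_{ij}^l|;$$
$$\text{Muon:}\quad\|U\|=\max_l\|U^l\|_{\rm op},\qquad\|G\|_*=\sum_l\|G^l\|_{\rm nuclear}.$$
The first dual norm is at most the second. The Adam norm bounds every $\|U^l\|_{\rm row}$.

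**Lemma 9.** *Let $d=1$. With probability tending to one, for either dual norm, all $b\in\mathbb R^n$ and all Lipschitz $v$,*
$$|\langle b,v\rangle_n|\le C\|v\|_{\rm Lip}\|G[b]\|_* .$$

*Proof.* It suffices to treat Adam. Keep only layer $L$ and move the sum over $j$ inside the absolute value. By Lemma 2(a), uniformly over unit vectors $b$,
$$\|G[b]\|_*\ge c\,\mathbb E|\langle b,\chi\rangle_n|-o_P(1),\qquad\chi=\mathbf 1_{\{\bar g^L>0\}}.\tag{15}$$

Write $\bar g^L=\xi+g_0$, where $\xi$ is its constant Fourier mode. This is a nondegenerate Gaussian independent of $g_0$. Since $\cos$ belongs to the Cameron–Martin space of $g_0$, with positive probability $g_0$ is within $1/100$ of $\cos$ in $C^1$.

On that event, and for $|\xi|\le1/2$, the set $\{\chi=1\}$ is a single arc. Its length is a bi-Lipschitz function of $\xi$ whose range covers $[5\pi/6,7\pi/6]$. By stationarity, the law of $\{\chi=1\}$ therefore dominates a constant multiple of the law of an arc with uniform starting point and uniform length in this interval.

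Let $H$ be a distribution function on $\mathbb R$ of the periodic signed measure with masses $b_a/n$ at $x_a$. Put
$$\Omega(\ell)=\int_0^{2\pi}|H(t+\ell)-H(t)|\,dt .$$
We have shown that $\mathbb E|\langle b,\chi\rangle_n|\ge c\int_{5\pi/6}^{7\pi/6}\Omega$. The function $\Omega$ is even and subadditive. For $0\le\ell\le\pi/6$, average the inequality $\Omega(\ell)\le\Omega(\ell+\ell')+\Omega(\ell')$ over $\ell'\in[5\pi/6,\pi]$. Using subadditivity again gives
$$\sup_{[0,2\pi]}\Omega\le C\,\mathbb E|\langle b,\chi\rangle_n| .$$

Let $\bar H$ be the mean of $H$ on $[0,2\pi]$. Both $|\langle b,1\rangle_n|$ and $\int_0^{2\pi}|H-\bar H|$ are at most $C\sup_{[0,2\pi]}\Omega$. Integration by parts yields
$$|\langle b,v\rangle_n|=\Big|v(0)\langle b,1\rangle_n-\int_0^{2\pi}(H-\bar H)v'\Big|\le C\|v\|_{\rm Lip}\,\mathbb E|\langle b,\chi\rangle_n| .$$
In particular, the last expectation is a norm on $\mathbb R^n$, so it absorbs the error in (15). ∎

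**Proof of Theorem 8.**

*Initialization.* Averaging over $B$ and using Lemma 2, the conditional expectation of $\|f_0-\mathcal If_0\|_2^2$ converges to
$$\sum_j\hat K^{L+1}(j)\,\|e_j-\mathcal Ie_j\|_2^2,\qquad e_j(x)=\exp(ij\cdot x).$$
In every case of the theorem, Lemma 3 gives $\|e_j-\mathcal Ie_j\|_2\le C\Delta|j|$. Its first claim applies when $d=1$ or $\Delta|j|\le1$, and its second applies otherwise. By Lemma 1, the sum is $O(\Delta^2)$.

For $d=1$, the limiting field of $f_0$ has $C^1$ paths. Hence, for large $m$ and with probability at least $1-p/2$,
$$\|f_0-\mathcal If_0\|_2\le C\Delta,\qquad\|f_0\|_n\le C,\qquad\text{and, if }d=1,\quad\|\mathcal If_0\|_{\rm Lip}\le C.\tag{16}$$
We work on this event.

*The small-step limit.* Define the linearized residual $b(U)_a=f_0(x_a)+\langle\nabla f_0(x_a),U\rangle-y_a$. On each layer, put
$$\psi(G)=\frac G{m|G|+\varepsilon}\ \ \text{for Adam},\qquad\psi(G)=G(G^\top G+\varepsilon^2I)^{-1/2}\ \ \text{for Muon}.$$
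Both maps are $1/\varepsilon$-Lipschitz. Let $U(\cdot)$ solve $\dot U=-\psi(G[b(U)])$ with $U(0)=0$. We claim that
$$\|W_T-W_0-U(\tau)\|_F\le C'\eta+o_P(1),\tag{17}$$
where $C'$ is independent of $m$ and $\eta$.

A step has norm at most $\eta\|M_t\|_F/\varepsilon$. Lemma 2(b) and Grönwall's inequality therefore bound the weight changes by $C'$ and the individual steps by $C'\eta$. It follows that
$$\|G_t-G_{t'}\|_F\le C'\eta|t-t'|+o_P(1).$$
The averaging weights decay geometrically. By Minkowski's inequality, both $M_t-G_t$ and $\sqrt{V_t}-|G_t|$ have Frobenius norm at most $C'\eta+o_P(1)$. For Adam we have, entrywise,
$$\Big|\frac{M_t}{m\sqrt{V_t}+\varepsilon}-\psi(G_t)\Big|\le\frac{|M_t-G_t|+\big|\sqrt{V_t}-|G_t|\big|}\varepsilon .$$
For Muon, the Lipschitz bound on $\psi$ gives the corresponding estimate. Thus (1) is an Euler scheme for the flow, with an error $C'\eta+o_P(1)$ in the vector field. Grönwall's inequality proves (17).

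*Decay of the residual.* Along the flow, write $\rho=\|b\|_n$, $G=G[b]$ and $\varepsilon_1=Ln\varepsilon$. Each $G^l$ has rank at most $n$, so for both optimizers
$$\|\psi(G)\|\le1,\qquad-\rho\dot\rho=\langle G,\psi(G)\rangle\ge\max\big\{\|G\|_*-\varepsilon_1,\ \varepsilon\|\psi(G)\|_F^2\big\}.\tag{18}$$
In particular, $\|U(t)\|\le t$ and $\rho$ is nonincreasing.

For $d=1$, put $v=\mathcal I(y-f_0)$ and $\Lambda=1+C\|v\|_{\rm Lip}$. Lemma 9 gives
$$\rho^2=\langle G,U\rangle-\langle b,v\rangle_n\le(t+\Lambda)\|G\|_* .$$
By (18), the derivative of $(t+\Lambda)^2\rho^2$ is at most $2\varepsilon_1(t+\Lambda)^2$. Hence
$$\rho(t)\le C\Lambda/t+\sqrt{2\varepsilon_1t}.\tag{19}$$

For quasi-uniform $X$, we also have $\rho\le\Gamma\|G\|_*$, with the following values of $\Gamma$.

- For either optimizer and $d=1$, we may take $\Gamma=Cn^{3/2}$. Indeed, apply Lemma 9 to $\mathcal Ib$, whose Lipschitz norm is at most $Cn^{3/2}\rho$.
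- For Muon in any dimension, we may take $\Gamma=C\Delta^{-s}$. The Gram matrix of the gradients converges to that of the kernel $\sum_lD^lK^l$, whose Fourier coefficients are at least $c\langle k\rangle^{-2s}$. Hence $|\langle b,v\rangle_n|\le C\|v\|_{H^s}\|G\|_F$ for all $b$ and $v$, with probability tending to one. Take $v$ to be the interpolant of $b$ from Lemma 3.

While $\rho\ge2\Gamma\varepsilon_1$, (18) gives $\dot\rho\le-1/(2\Gamma)$. For any $\tau_1\ge0$, we therefore have $\rho\le2\Gamma\varepsilon_1$ from the time
$$\tau_2=\tau_1+2\Gamma\rho(\tau_1)$$
onward. For $\tau\ge\tau_2$, (18) and Cauchy–Schwarz give
$$\|U(\tau)-U(\tau_2)\|_F^2\le\frac{\tau\rho(\tau_2)^2}{2\varepsilon}\le2\tau\Gamma^2L^2n^2\varepsilon .$$
Combine this with (17), and choose $\varepsilon$, $\eta$ and $m$ in the stated order. Then $W_T-W_0$ is arbitrarily close in Frobenius norm to a weight change with $\|U\|\le\tau_2$. The last term of (4) is also arbitrarily small.

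*Part (a).* For Adam, $\Lambda\le Cn$. Taking $\tau_1=n^{5/4}$ in (19) gives $\tau_2\le Cn^{5/4}$. Theorem 4 bounds the middle term of (4) by $Cn^{-3/4}\log^3n$.

For Muon, take $\tau_1=0$, so that $\tau_2\le C\Delta^{-s}\le Cn$. Theorem 5 bounds the middle term by $C\Delta n^{1/2-1/(4d)}$. This is $O(n^{-3/4})$ for $d=1$ and $O(n^{-1/8})$ for $d=2$. By (16), the first term of (4) is of smaller order.

*Part (b).* Now $\Lambda\le C$. Taking $\tau_1=n^{3/4}$ and $\Gamma=Cn^{3/2}$ gives $\tau_2\le Cn^{3/4}$ for both optimizers. The middle term of (4) is $O(n^{-5/4}\log^3n)$ for Adam and $O(n^{-1})$ for Muon. Finally, $\|\mathcal If^*-f^*\|_2\le C\Delta\le C/n$.

*Part (c).* Again $\Lambda\le C$. By (17) and (19), up to arbitrarily small errors, we have $R\le L\tau$ and $\|f_T-y\|_n\le C/\tau$. A broken line satisfies $\|\mathcal Ib\|_2\le C\sqrt{n\Delta}\,\|b\|_n$. Insert these bounds, (16) and Theorem 4 into (4), and add $\|\mathcal If^*-f^*\|_2\le C\Delta$. ∎

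### A.5 The Weight Change Alone Does Not Imply Straightness

Let $d=1$ and let $X$ be quasi-uniform. Let $v$ vanish on $X$ and form a symmetric tent of height one over each gap. Then $\|v\|_{\rm Lip}\le Cn$.

Apply Lemma 9 with a finite set $Z\supset X$ in place of $X$. By the Hahn–Banach theorem, there is a weight change $U$ of Adam norm at most $Cn$ such that
$$\langle\nabla f_0(z),U\rangle=v(z)\qquad(z\in Z).$$
Put $u=f(W_0+U,\cdot)-f_0$. Lemma 2 and the increment bounds of Appendix A.3 give $u=o_P(1)$ on $X$ and
$$\|u-v\|_2\le Cn\Delta_Z^{1/2}+o_P(1).$$
Since $\|v\|_2=1/\sqrt3$, a sufficiently fine $Z$ gives $\|u-\mathcal Iu\|_2\ge1/2$ with probability tending to one, although $R=O(n)$. ∎
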